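# Identification of General Causal Estimands under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal identification asks which features of an interventional distribution are fixed by observational data together with structural knowledge. When that knowledge is a Markov equivalence class, complete answers are available for particular kinds of query, such as marginal and conditional effects. However, these queries can miss almost everything that is identifiable. There are classes in which no conditional effect of a joint intervention is identifiable, although all but $k$ of the $2^k-1$ log-linear parameters of the interventional distribution are. In this work, we determine the entire identifiable part. For discrete variables, we construct an explicit *signature*, made of nested Markov kernels and odds ratios, and prove that a rational function of the interventional distribution is identifiable if and only if the signature determines it. We also derive a polynomial-time algorithm that is sound and complete for conditional odds ratios of every order. Conditional effects are its first-order case.

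## 1 Introduction

Setting a collection of treatments $X$ to values $\mathbf x$ replaces the observational distribution $P$ with an interventional distribution $P_{\mathbf x}$. The theory of causal identification studies what $P$ reveals about $P_{\mathbf x}$ once something is known about the causal diagram (Pearl, 2000). Often one knows only what the conditional independences of $P$ disclose. This is a Markov equivalence class of diagrams, summarized by a *partial ancestral graph* (PAG).

Work on this problem has proceeded one type of query at a time. Jaber et al. (2019a) gave a complete algorithm, **IDP**, for effects $P_{\mathbf x}(\mathbf y)$. Jaber et al. (2019b) observed that $P_{\mathbf x}(\mathbf y|\mathbf z)$ can be identifiable from a PAG when $P_{\mathbf x}(\mathbf y,\mathbf z)$ is not, and developed **CIDP** for such queries. A complete algorithm and calculus for conditional effects followed (Jaber et al., 2022). Recent results cover selection bias (Chen and Mooij, 2026) and counterfactual probabilities (Park and Lee, 2026).

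A conditional effect is one example of an identifiable function of an unidentifiable distribution. In this work, we ask for all such functions. To see that there are others, intervene on $X_1$ and $X_2$ in the PAG

$$X_1\circ\!\!-\!\!\circ\, Y_1\circ\!\!-\!\!\circ\, Y_2\circ\!\!-\!\!\circ\, X_2. \tag{1}$$

No marginal or conditional of $P_{\mathbf x}(y_1,y_2)$ is identifiable. Yet in each diagram of the class, the intervention multiplies $P(y_1,y_2)$ by a factor that involves at most one outcome. We cannot tell which outcome, but the factor always cancels from the odds ratio:

$$\frac{P_{\mathbf x}(1,1)P_{\mathbf x}(0,0)}{P_{\mathbf x}(1,0)P_{\mathbf x}(0,1)}=\frac{P(1,1)P(0,0)}{P(1,0)P(0,1)}.$$

Within a single diagram, this identity follows from an identifiable conditional effect. No one conditional effect serves the whole class. Similar cancellations are familiar from outcome-dependent sampling (Didelez et al., 2010; Bareinboim and Pearl, 2012), but here they answer uncertainty about the diagram. Our contributions are as follows:

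1. We define the signature of a PAG and a treatment set, and prove that a rational estimand is identifiable exactly when the signature determines it. The signature has the same value before and after the intervention. Identification through invariance, a strategy that goes back to Spirtes et al. (2000), is in this sense exhaustive.

2. We prove that a rational estimand that is identifiable in each diagram separately is identifiable from the PAG. If the PAG has no bi-directed edge, both results hold for arbitrary estimands.

3. We develop a sound and complete polynomial-time algorithm for post-intervention odds ratios of any order, in any margin. It subsumes **IDP** and **CIDP**.

## 2 Preliminaries

Capital letters denote sets of nodes, or named variables in examples. Italic lowercase letters denote single nodes, and boldface lowercase letters denote assignments to sets. Each variable has a fixed finite domain with at least two values, one of which is labelled $0$. The number of joint values of $S$ is $d_S$.

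**Structural Causal Models.** We consider recursive structural causal models (SCMs) on observed variables $V$, with independent exogenous variables, no selection bias, and $P>0$. An SCM is *over* a diagram $\mathcal G$ if each variable's observed arguments are among its parents in $\mathcal G$, and variables that share an exogenous argument are *spouses* ($\leftrightarrow$) in $\mathcal G$. Let $p_t$ be the law of $t$ given its parents and the shared exogenous variables. The distribution of $T$ under an intervention on $V\setminus T$ is

$$Q[T]=\mathbb E\prod_{t\in T}p_t\ \ge\ Q[V]=P.$$

Throughout, $X$ is the treatment set, $W=V\setminus X$, and $K=Q[W]$ is the table of all probabilities $P_{\mathbf x}(\mathbf w)$.

**Ancestral Graphs.** Every diagram has a maximal ancestral graph (MAG) with the same m-separations, which contains all of its directed edges (Richardson and Spirtes, 2002). In a MAG, no node is an ancestor of its spouse, and two nodes joined by an inducing path are adjacent. We fix a PAG $\mathcal P$. *The class* consists of the diagrams whose MAG it represents, and of the SCMs over them.

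An edge $a\to b$ of a MAG is *visible* if it has a *witness*. This is a path $c\,{*}\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_k=a$, with $k\ge1$, such that $c$ is not adjacent to $b$ and all $v_i$ are parents of $b$. In particular:

(V) If every parent of $a$ is a parent of $b$, and every spouse of $a$ is a spouse of $b$, then $a\to b$ is invisible.

**Graphical Notions.** The sets $\mathrm{Pa}(S)$ and $\mathrm{An}(S)$ include $S$. A *sink* of $S$ is a node of $S$ with no child in $S$. A nonempty set is *c-connected* if its own bi-directed edges connect it. The *c-components* of a set are its maximal c-connected subsets.

A *bucket* of $\mathcal P$ is a connected component under circle edges. A node with an edge $\to$ or $\circ\!\!\to$ into $S$ is an *outer parent* of $S$, and $\mathrm{Pa}^*(S)$ consists of $S$ and its outer parents. We use four known facts.

- **(F1)** All edges inside a bucket are circle edges. An outside node with an edge into one node of a bucket has edges into all of them, and either all or none of these are bi-directed (Zhang, 2008b, Lemma A.1; Zhang and Spirtes, 2005, Prop. 3).
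- **(F2)** Buckets are chordal. Turning each $\circ\!\!\to$ into $\to$, and orienting each bucket acyclically without unshielded colliders, gives a MAG in the class (Zhang, 2008b, Thm. 2). These MAGs are the *loyal equivalent graphs* (LEGs).
- **(F3)** The directed edges of any MAG in the class are contained in some LEG. Any two LEGs are connected, through LEGs, by reversals of edges whose endpoints have the same spouses and the same other parents (Zhang and Spirtes, 2005, Prop. 2, Lemma 2, and the proof of Thm. 2).
- **(F4)** Adding $a\leftrightarrow b$ beside an invisible edge $a\to b$ of a MAG gives a diagram with that same MAG (Zhang, 2008a, Lemma 10 and its proof). We call this adding a *bow*.

In an orientation as in (F2), each node forms a clique with its parents in the bucket. Each connected subset of the bucket has a unique source, which is an ancestor of all its nodes within the subset. The orientation may be chosen to begin with any clique, in any order (see Lauritzen, 1996).

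**Identification in Causal Diagrams.** The functions $q_A=Q[A]$ of an SCM over $\mathcal G$ satisfy three rules (Tian and Pearl, 2002):

- **(Q1)** $q_A=\prod_Dq_D$ over the c-components $D$ of $A$.
- **(Q2)** $\sum_hq_A=q_{A\setminus h}$ when $h$ is a sink of $A$.
- **(Q3)** $q_A$ depends only on $\mathrm{Pa}(A)$.

**Definition 1** (Intrinsic Set). *Let $S\subseteq T$ be c-connected. A hedge for $S$ in $T$ is a c-connected $F$, with $S\subsetneq F\subseteq T$, whose sinks all lie in $S$. If there is none, $S$ is intrinsic in $T$. We write $\mathcal I(T)$ for the family of these sets, and omit "in $T$" when $T=V$.*

The members of $\mathcal I(T)$ are exactly the c-connected sets reachable from $T$ by deleting sinks and passing to c-components. Indeed, moves that keep $S$ also keep any hedge for it, and a minimal reachable superset of $S$ is either $S$ or a hedge. This gives a polynomial-time test.

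**Definition 2** (Kernel System). *A kernel system on $T$ is a family of positive functions $q_A$ satisfying (Q1)–(Q3), indexed by the sets $A\subseteq T$ whose c-components lie in $\mathcal I(T)$. Its top is $q_T$.*

This is the recursive form of the nested Markov model (Richardson et al., 2023). The top determines the system by rational formulas. Sinks are removed by (Q2), and a c-component $D$ of $A$ has $q_D=\prod_{t\in D}q_{A_{\le t}}/q_{A_{<t}}$ in a topological order.

For c-connected $S$, let $L_S$ be the space of functions of $\mathrm{Pa}(S)$ that sum to zero over each sink of $S$. Centering $q_S$ in every sink gives the *coordinate*

$$\pi_S=\sum_{H\subseteq\mathrm{sinks}(S)}(-1)^{|H|}\,q_{S\setminus H}/d_H\ \in L_S. \tag{2}$$

By (2) and (Q1), each $q_A$ is a polynomial in the $\pi_S$ with $S\in\mathcal I(T)$ and $S\subseteq A$. This is a variant of the parametrization of Evans and Richardson (2019). In an SCM, (2) defines $\pi_S$ for every c-connected $S$.

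The next lemma combines perturbation of the uniform distribution, as in Evans (2018), with parity constructions, as in Shpitser and Pearl (2006).

**Lemma 1.** *Let $\kappa$ assign an element $\kappa_S\in L_S$ to every c-connected set of $\mathcal G$. If $\kappa$ is small enough, some SCM over $\mathcal G$ has*

$$Q[T]=\frac1{d_T}\sum_{\mathcal S}\prod_{S\in\mathcal S}\kappa_S\qquad\text{for all }T, \tag{3}$$

*where $\mathcal S$ ranges over the families, possibly empty, of disjoint c-connected subsets of $T$. The coordinates $\pi_S$ of these SCMs, for all c-connected $S$, vary freely near $0$.*

*Proof.* Products $\prod_{t\in S}g_t$ with $g_t\in L_{\{t\}}$ lie in $L_S$. We claim that they span it. The space is spanned by products of a zero-sum function of each sink and an indicator of one value of each other node of $\mathrm{Pa}(S)$. Each such other node has a child in $S$, so its indicator can be placed in that child's factor. If the node lies in $S$, include in its own factor a zero-sum function equal to $1$ at the indicated value. This proves the claim.

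Choose bases of such products. Write the coefficient in $\kappa$ of the $j$-th basis element $\prod_{t\in S_j}g^j_t$ as a product $\prod_t\theta^j_t$ of numbers of equal modulus. For each $j$, put independent uniform signs on the edges of a bi-directed spanning tree of $S_j$, and let $s^j_t$ be the product of the signs at $t$. For small $\kappa$,

$$p_t=\frac1{d_t}\Big(1+\sum_{j:\,t\in S_j}\theta_t^js_t^jg_t^j\Big)$$

is a positive conditional law. In the expansion of $\mathbb E\prod_{t\in T}p_t$, a term survives only if every index $j$ chosen by one node is chosen by all of $S_j$. This gives (3).

Finally, $\pi_S$ equals $\kappa_S/d_S$ plus a polynomial, without constant term, in the $\kappa_{S'}$ with $S'\subsetneq S$. Hence $\kappa\mapsto\pi$ has a polynomial inverse. $\square$

## 3 Kernels of an Equivalence Class

In this section, we describe all SCMs in the class by common coordinates. We first relate an arbitrary diagram to a LEG. LEGs with added confounders also appear in Bellot (2024), and our way of absorbing those confounders resembles the arid projection of Shpitser et al. (2018).

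**Lemma 2.** *For each diagram $\mathcal G$ in the class, there is a LEG $\mathcal M$ containing its directed edges, and a reflexive symmetric relation $\approx$ containing its bi-directed edges, such that the following hold in $\mathcal M$.*

- **(S1)** *If $a\leftrightarrow b$, then $a\approx b$. If $a\approx b$ and $a\ne b$, then $a$ and $b$ are adjacent.*
- **(S2)** *If $z\to t$ and $z\approx t$, then $\mathrm{Pa}(z)\subseteq\mathrm{Pa}(t)$, and $s\approx z$ implies $s\approx t$.*

*Proof.* Take $\mathcal M$ from (F3), and let $\mathrm{An}$ refer to $\mathcal M$. Put $a\approx b$ if $a$ and $b$ lie in one $\mathcal G$-c-component of $\mathrm{An}(\{a,b\})$.

Let $A=\mathrm{An}(A)$, and let $b$ be an $\mathcal M$-sink of $A$. Then $A$ is ancestral, with sink $b$, in both graphs. In either graph, a node $a\in A\setminus b$ is m-connected to $b$ given $A\setminus\{a,b\}$ exactly when $a\in\mathrm{Pa}(D(b,A))$, where $D(b,A)$ is the c-component of $b$ in $A$. Markov equivalence gives

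$$\mathrm{Pa}_{\mathcal G}(D_{\mathcal G}(b,A))=\mathrm{Pa}_{\mathcal M}(D_{\mathcal M}(b,A)). \tag{4}$$

For (S1), take $A=\mathrm{An}(\{a,b\})$, naming the nodes so that $b$ is a sink. If $a\approx b$, then (4) gives an inducing path in $\mathcal M$, so the nodes are adjacent. If $a\leftrightarrow b$ in $\mathcal M$, then $a$ is also a sink, and (4) forces $a\in D_{\mathcal G}(b,A)$.

For (S2), note that $D_{\mathcal G}(z,\mathrm{An}(z))\subseteq D_{\mathcal G}(t,\mathrm{An}(t))$. The corresponding c-components in $\mathcal M$ are $\{z\}$ and $\{t\}$, so (4) gives $\mathrm{Pa}(z)\subseteq\mathrm{Pa}(t)$. If $s\approx z$, the bi-directed paths from $s$ to $z$ and from $z$ to $t$ both lie in $\mathrm{An}(\{s,t\})$. Hence $s\approx t$. $\square$

We say that $\mathcal M$ *carries* the SCMs over $\mathcal G$. In particular, a LEG carries the SCMs over itself, with or without a bow. Let $X^+_{\mathcal M}$ consist of $X$ and its children along invisible edges of $\mathcal M$, and put

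$$\mathcal I^*_{\mathcal M}=\{S\in\mathcal I_{\mathcal M}(V):S\cap X^+_{\mathcal M}=\emptyset\}.$$

**Proposition 1.** *If $\mathcal M$ carries an SCM, then $P$ and $K$ are the tops of kernel systems of $\mathcal M$ on $V$ and on $W$, respectively. The two systems agree on $\mathcal I^*_{\mathcal M}$.*

*Proof.* Graphical terms refer to $\mathcal M$. Fix $T\in\{V,W\}$. For $S\subseteq T$, let $\mathrm{cl}(S)$ consist of $S$ and all $z\in T$ such that $z\to t$ and $z\approx t$ for some $t\in S$. Call $A$ *closed* if $\mathrm{cl}(A)=A$. By (S2), $\mathrm{cl}(S)$ is closed and $\mathrm{Pa}(\mathrm{cl}(S))=\mathrm{Pa}(S)$. For a c-component $D$ of a closed set, define

$$q_D=Q[\mathrm{cl}(D)]\,/\,Q[\mathrm{cl}(D)\setminus D]. \tag{5}$$

This depends only on $\mathrm{Pa}(D)$. We establish three claims.

*(i) If $z\in\mathrm{cl}(t)$, and $z,t$ lie in different c-components of a closed set $A$, then the c-component of $z$ lies in $\mathrm{cl}(t)$.*

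Let $s\in A$ be a spouse of $z$. Then $s\approx t$, so $s$ and $t$ are adjacent. The assumption excludes $s\leftrightarrow t$, and ancestrality excludes $t\to s$. Thus $s\in\mathrm{cl}(t)$, and we may repeat the argument from $s$.

It follows that $\mathrm{cl}(D)\setminus D$ is closed. Otherwise some $z\in\mathrm{cl}(D)\setminus D$ would have $\mathrm{cl}(z)\cap D\ne\emptyset$. All of $D$ would then be parents of $z$, although $z$ has a child in $D$.

*(ii) For closed $A$, we have $Q[A]=\prod_Dq_D$ over its c-components.*

Let $D$ be a c-component containing a sink of $A$. By (i), $A\setminus D$ is closed. Suppose $s\in A$ is related by $\approx$ to a node of $\mathrm{cl}(D)$. By (S2), $s\approx t$ for some $t\in D$. If $t\to s$, then $s\in D$ because $A\setminus D$ is closed. In the other cases allowed by (S1), $s\in\mathrm{cl}(D)$ directly. So $\mathrm{cl}(D)$ shares no exogenous variable with $A\setminus\mathrm{cl}(D)$, and

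$$Q[A]=Q[\mathrm{cl}(D)]\,Q[A\setminus\mathrm{cl}(D)],\qquad Q[A\setminus D]=Q[\mathrm{cl}(D)\setminus D]\,Q[A\setminus\mathrm{cl}(D)].$$

Thus $Q[A]=q_D\,Q[A\setminus D]$, and induction applies.

*(iii) If $h$ is a sink of $D$, the c-components $D'$ of $D\setminus h$ are c-components of a closed set, and $\sum_hq_D=\prod q_{D'}$.*

By (S2), $h$ has no child in $\mathrm{cl}(D)$. So $\mathrm{cl}(D)\setminus h$ is closed, and its c-components are those of $D\setminus h$ and those of $\mathrm{cl}(D)\setminus D$. Moreover, $\sum_hq_D=Q[\mathrm{cl}(D)\setminus h]/Q[\mathrm{cl}(D)\setminus D]$. Apply (ii) to the numerator and the denominator.

Since $T$ is closed, (ii) and (iii) show that (5), extended by (Q1), is a kernel system with top $Q[T]$.

For the last assertion, we show that an edge $x\to t$ with $x\approx t$ is invisible. Along a witness $c\,{*}\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_k=x$, backward induction with (S1) and (S2) gives $v_i\approx t$. It then gives $c\to t$ or $c\approx t$, so $c$ is adjacent to $t$, a contradiction. Hence, for $S\in\mathcal I^*_{\mathcal M}$, the set $\mathrm{cl}(S)$ avoids $X$, and (5) is the same for both choices of $T$. $\square$

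Next, we remove the dependence on the LEG. Let $\mathcal B$ be the graph obtained from any LEG by contracting each bucket to one variable. By (F1), it is ancestral and is the same for all LEGs. A *compound set* is an intrinsic set of $\mathcal B$ with at least two buckets, read as a subset of $V$.

Write $\bar S$ for the union of the buckets that meet $S$. By (F1), if $\bar S$ is c-connected in $\mathcal B$ and has at least two buckets, then $S$ is c-connected in every LEG.

**Lemma 3.** *Let $\mathcal M$ be a LEG.*

1. *Every kernel system of $\mathcal M$ on $V$ restricts to one of $\mathcal B$. Compound sets are intrinsic in $\mathcal M$.*
2. *If $S$ is intrinsic in $\mathcal M$ and $|S|\ge2$, then $\bar S$ is compound, and $S$ contains the source of each bucket it meets.*

*Proof.* A sink of $\mathcal B$ can be deleted node by node in $\mathcal M$, and a c-component in $\mathcal B$ is a union of c-components in $\mathcal M$. This gives part 1.

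For part 2, suppose $F$ is a hedge for $\bar S$ in $\mathcal B$. From each bucket of $F\setminus\bar S$, choose a node that is an outer parent of another bucket of $F$. These nodes and $S$ form a hedge for $S$, which is impossible. If the first node of $S$ in some bucket had a parent $z$ in that bucket, then $z$ would have a spouse in $S$. Then $S\cup\{z\}$ would be a hedge. $\square$

Thus the kernels of compound sets are computed from $P$ in $\mathcal B$, without knowing the diagram. For a bucket $B$, the kernel $q_B=\prod_{v\in B}q_v$ is the conditional law of $B$ given its outer parents, since $B$ has no spouse among its ancestors. We describe $q_B$ by odds ratios.

**Definition 3** (Odds Ratio). *For a positive function $f$ and a nonempty set $A$ of variables, let*

$$\Delta_Af=\prod_{E\subseteq A}\big(f|_{E=0}\big)^{(-1)^{|E|}}.$$

For one variable this gives odds, and for two it gives the usual odds ratio. The operator is multiplicative, and $\Delta_Af=1$ if $f$ omits a variable of $A$.

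For $A\subseteq B$, let $\lambda_A$ be $\Delta_Aq_B$ evaluated at $B\setminus A=0$. Möbius inversion gives $q_B\propto\prod_A\lambda_A$. Each $q_v$ involves only a clique of $B$, so $\lambda_A=1$ unless $A$ is a clique.

Let $\omega(P)$ list two kinds of coordinates:

- the entries of $\lambda_A$ with all values of $A$ nonzero, for each nonempty clique $A$ of each bucket;
- the coordinate (2), computed in $\mathcal B$, of each compound set $S$. This is a function of $\mathrm{Pa}^*(S)$ that sums to zero over each sink bucket.

Let $\Omega$ be the vector space of all such lists.

**Proposition 2.** *One rational map recovers $P$ from $\omega(P)$ throughout the class. The kernel of a bucket or compound set involves only the coordinates attached to its subsets. For every LEG, each point of $\Omega$ near the uniform point is realized by an SCM over that LEG.*

*Proof.* The first two statements follow from Proposition 1, Lemma 3, Möbius inversion, and (2) in $\mathcal B$.

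Fix a LEG $\mathcal M$. On the SCMs of Lemma 1, the map $(\pi_S)_{S\in\mathcal I_{\mathcal M}(V)}\mapsto\omega$ is smooth and has a smooth left inverse. By the inverse function theorem, it suffices to show that $\dim\Omega\le\sum_{S\in\mathcal I_{\mathcal M}(V)}\dim L_S$.

The cliques with last node $v$ contribute exactly $\dim L_{\{v\}}$ coordinates.

For compound $S$, the coordinate space is spanned by functions that depend only on some $A\subseteq\mathrm{Pa}^*(S)$ and sum to zero over each node of $A$, where $A$ meets every sink bucket. Given such an $A$, let $S'$ be the set of ancestors of $A\cap S$ in $\mathcal M_S$. By (F1), $S'$ meets every bucket of $S$, so it is c-connected. It arises from $S$ by deleting sinks, so it is intrinsic. Its sinks lie in $A$, and $A\subseteq\mathrm{Pa}(S')$, so these functions lie in $L_{S'}$. Since $\bar{S'}=S$, different compound sets use different sets $S'$. The inequality follows. $\square$

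## 4 Identifiable Estimands

We now state the general identification problem.

**Definition 4** (Estimand, Identifiability). *An estimand is a function $\varphi(K)$. It is rational if each of its components is a ratio of polynomials whose denominator vanishes at no positive table. It is identifiable from $\mathcal P$ if any two SCMs in the class with the same $P$ have the same $\varphi(K)$. It is identifiable in a diagram if this holds for the SCMs over that diagram.*

Rational estimands include conditional effects, means, risk differences, risk ratios, odds ratios, interaction contrasts and covariances. To characterize the identifiable ones, we single out the parts of the PAG that the treatments cannot disturb.

**Definition 5** (Signature). *A bucket is exposed if, in some LEG, a treatment outside it has an invisible directed edge into it. A bucket is clean if it is not exposed and contains no treatment. A nonempty clique of a bucket is clean if the bucket is not exposed and no clique of the bucket contains both it and a treatment. The signature $\sigma(P)$ consists of*

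- *the odds ratios $\lambda_A$ of all clean cliques, and*
- *the kernels $q_S$ of all compound sets made of clean buckets.*

For example, the only clean clique in (1) is $\{Y_1,Y_2\}$, so the signature is the odds ratio of the introduction. The next lemma shows that exposure can be tested with one LEG per treatment.

**Lemma 4.** *Let $x\in X$ be the source of its bucket in a LEG $\mathcal M$. Then $X^+_{\mathcal M}$ contains all neighbors of $x$ in that bucket. It also contains every other bucket into which $x$ has an invisible directed edge in some LEG.*

*Proof.* The first claim follows from (F1) and (V).

For the second, let $B$ be another bucket, and suppose that $x\to b$ is visible in $\mathcal M$ for some $b\in B$. Take a shortest witness $c\,{*}\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_k=x$. By (F1) and backward induction, each $v_i$ is an outer parent of $B$, and $c\notin B$.

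The node $c$ is not in the bucket of $v_1$. For $k=1$ this holds because $x$ is a source. For $k>1$, the edge $c\leftrightarrow v_2$ would shorten the witness. So the path occurs in every LEG.

No $b'\in B$ is adjacent to $c$. An edge from $c$ into $b'$ would extend to $b$ by (F1), and $b'\to c$ would violate ancestrality. Hence every edge from $x$ into $B$ is visible in every LEG. $\square$

Let $\tilde K=K/d_X$ be the joint distribution when the treatments are randomized uniformly. It is the observational distribution of another SCM over the same diagram, so it has a signature.

**Proposition 3.** *Every SCM in the class satisfies $\sigma(\tilde K)=\sigma(P)$. In particular, the signature is an identifiable rational estimand.*

*Proof.* The original and the randomized SCM have the same table $K$ and are carried by one LEG $\mathcal M$. By Proposition 1, the systems of $P$ and $\tilde K$ agree on $\mathcal I^*_{\mathcal M}$. This family includes the compound sets made of clean buckets.

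In an unexposed bucket $B$, the two kernels $q_B$ differ only in the factors $q_v$ with $v\in X^+_{\mathcal M}$. For such $v$, the clique $\mathrm{Pa}(v)\cap B$ contains a treatment, so it contains no clean clique $A$. Hence $\Delta_A$ removes these factors. $\square$

Our main theorem says that nothing else is identifiable.

**Theorem 1.** *Let $\varphi$ be a rational estimand or, if $\mathcal P$ has no bi-directed edge, an arbitrary estimand. The following are equivalent.*

- *(a) $\varphi$ is identifiable from $\mathcal P$.*
- *(b) $\varphi$ is identifiable in each diagram that consists of a LEG and at most one bow.*
- *(c) Any two SCMs in the class with the same signature have the same value of $\varphi$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by (F4). Assume (b), first for rational $\varphi$.

*Step 1: one LEG.* Fix $\mathcal M$. Write $K$ as a polynomial in $(\pi_S)_{S\in\mathcal I_{\mathcal M}(W)}$, and let $\Phi_{\mathcal M}$ be the resulting rational function $\varphi(K)$, in lowest terms. We claim:

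$$\Phi_{\mathcal M}\text{ involves only the coordinates }\pi_S\text{ with }S\in\mathcal I^*_{\mathcal M}. \tag{6}$$

Any other $S$ either has a hedge in $\mathcal M$, or contains the head $c$ of an invisible edge $x\to c$ with $x\in X$. In the latter case, $S\cup\{x\}$ is a hedge once the bow $x\leftrightarrow c$ is added, and the bow leaves the polynomial for $K$ unchanged. So $S$ is not intrinsic in one of the diagrams in (b). By Lemma 1, we can vary $\pi_S$ in that diagram near $0$ with all other coordinates, and hence $P$, held fixed. By (b), $\varphi$ does not change. A rational identity that holds on an open set holds identically, which proves (6).

By Propositions 1 and 2, there is now a rational function $\psi_{\mathcal M}$ on $\Omega$ such that

$$\varphi(K)=\psi_{\mathcal M}(\omega(P))$$

for every SCM carried by $\mathcal M$. It is defined at every such point, since the reduced denominator of $\Phi_{\mathcal M}$ divides the original one.

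*Step 2: all $\psi_{\mathcal M}$ coincide.* By (F3), it suffices to compare LEGs $\mathcal M$ and $\mathcal M'$ that differ by reversing $a\to b$, where $a$ and $b$ have the same spouses and the same other parents. By (V), a bow may be added on this edge in either LEG.

Realize a near-uniform $\omega$ by an SCM over $\mathcal M$ and by an SCM over $\mathcal M'$. In the first, substitute the equation for $a$ into the equation for $b$. This preserves $P$ and replaces $a\to b$ by $a\leftrightarrow b$. The resulting SCM is over both bowed diagrams, so (b) gives $\psi_{\mathcal M}(\omega)=\psi_{\mathcal M'}(\omega)$. This holds on an open set, so all $\psi_{\mathcal M}$ equal one rational function $\psi$.

*Step 3: $\psi$ involves only the signature.* A coordinate outside the signature is attached either to a compound set containing a bucket $B$ that is not clean, or to a clique $A$ of a bucket $B$, with $A$ not clean.

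By Lemma 4, there is a LEG $\mathcal M$ in which $X^+_{\mathcal M}$ contains a nonempty initial segment of $B$, which includes $A$ in the second case. If $B$ is exposed, the segment is all of $B$. Otherwise, begin $B$ with a treatment $x$. In the second case, choose $x$ so that $A\cup\{x\}$ is a clique, and continue with $A$.

Vary the given coordinate near the uniform point. We claim that no $q_S$ with $S\in\mathcal I^*_{\mathcal M}$ changes.

- If $|S|\ge2$, then $S$ misses the source of $B$. By Lemma 3, $\bar S$ is a compound set disjoint from $B$. So $q_{\bar S}$ is unchanged, and it determines $q_S$.
- If $S=\{v\}$, then $q_v$ is the law of $v$ given its predecessors under the kernel of its bucket. That kernel changes only in the second case, with $v\in B$. It then changes by a factor that involves only $\mathrm{Pa}^*(A)$. This factor cancels because $v$ comes after $A$.

By (6), $\psi=\psi_{\mathcal M}$ does not involve the coordinate. The signature determines all remaining coordinates, which proves (c).

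*Arbitrary $\varphi$.* If $\mathcal P$ has no bi-directed edge, the LEGs are DAGs. Each of them realizes every $\omega$ with positive entries, by chordal factorization. Steps 2 and 3 then hold without any smallness condition, so only (6) needs a new proof.

Let $x\to c$ be invisible, with $x\in X$ and $c\in W$. Then $\mathrm{Pa}(x)\subseteq\mathrm{Pa}(c)$. With the bow added, the mechanism of $c$ can compute the value that $x$ would naturally take. Let it use $q_c$ when $x$ has that value, and an arbitrary kernel $q'_c$ otherwise. This preserves $P$, while the factor of $c$ in $K$ becomes $q_xq_c+(1-q_x)q'_c$. These factors cover a neighborhood of $q_c$. So $\varphi$ is locally constant in $q_c$. The positive kernels form a convex set, so it is constant in $q_c$. $\square$

In words, the signature is the most informative identifiable rational estimand. Moreover, such an estimand cannot be identifiable in every diagram of the class but with conflicting values.

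Condition (6), for all LEGs, is also sufficient, since it gives (b) by Proposition 1. Identifiability of a given rational estimand thus reduces to finitely many polynomial identities.

Subbaswamy and Saria (2020) use conditional effects to find predictors that survive changes in the mechanisms of $X$. Theorem 1 characterizes all rational quantities with this property.

**Corollary 1.** *Let $\psi$ be a rational function defined on all positive distributions. Throughout the class, $\psi(P)$ is unaffected by every change of the mechanisms of $X$ that respects the diagram if and only if $\sigma(P)$ determines $\psi(P)$.*

*Proof.* Such changes preserve $K$, and hence the signature. Conversely, randomizing $X$ is such a change, so stability gives $\psi(\tilde K)=\psi(P)$. The estimand $\psi(\tilde K)$ is then identifiable, and Theorem 1 applies. $\square$

## 5 Conditional Odds Ratios

We now give an efficient procedure for the estimands

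$$\Delta_AP_{\mathbf x}(\mathbf r),\qquad \emptyset\ne A\subseteq R\subseteq W,$$

regarded as functions of $\mathbf x$ and $\mathbf r$. These are the post-intervention odds ratios among $A$ given $R\setminus A$. Like Jaber et al. (2019b), we decompose the query and discard the factors that cancel. Our decomposition also splits buckets into cliques.

Let $D$ be the set of possible ancestors of $R$ in $\mathcal P_W$, that is, the nodes with a path to $R$ in $W$ on which no arrowhead points backward. A *piece* is a connected component of $B\setminus X$ for a bucket $B$. The set $D$ is a union of pieces. For each bucket, write $q_B=\prod_Cf_C$ over its maximal cliques, with $f_C$ a positive function of $\mathrm{Pa}^*(C)$. For instance, one may group the factors $P(v|\mathrm{pa}_v)$ of any LEG.

**Definition 6** (Cells). *There are two kinds of cell.*

- *Each c-component $E$ of $D$ with at least two nodes is a cell. It is marked unless it is a compound set made of clean buckets, in which case $f_E=q_E$, computed from $P$.*
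- *If a bucket has no spouse in $D$, each of its maximal cliques $C$ that meets $D$ gives a cell $E=C\cap D$. It is marked if the bucket is exposed or $C$ meets $X$. Otherwise $f_E=f_C$.*

*The scope of $E$ is $\mathrm{Pa}^*(E)\cap W$. Two cells are linked if their scopes share a node outside $R$. A group is a connected component under linking, and its scope is the union of the scopes of its cells.*

---

**Algorithm 1** OIDP$(X,A,R)$ given PAG $\mathcal P$

**Input:** a treatment set $X$ and sets $\emptyset\neq A\subseteq R\subseteq V\setminus X$
**Output:** an expression for $\Delta_AP_{\mathbf x}(\mathbf r)$, or `FAIL`

1. Compute $D$, the cells and the groups.
2. Discard every group whose scope does not contain $A$.
3. **if** a remaining group has a marked cell **then throw** `FAIL`
4. **return** $\prod_\Gamma\Delta_A\Big(\sum_{\mathrm{scope}(\Gamma)\setminus R}\ \prod_{E\in\Gamma}f_E\Big)$, over the remaining groups $\Gamma$.

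---

To prove completeness, we must exclude accidental cancellation among the $2^{|A|}$ factors of an odds ratio. The next lemma does so by unique factorization.

Given a LEG $\mathcal M$, let $T$ be the set of ancestors of $R$ in $\mathcal M_W$, and call the nodes of $T\setminus R$ *summed*. The *blocks* are the connected components of $T$ under bi-directed edges and directed edges out of summed nodes.

**Lemma 5.** *Let $J$ be a block with $A\subseteq\mathrm{Pa}(J)$, and let $\mathbf r$ be nonzero at every node of $A$. Under (3), $\Delta_AP_{\mathbf x}(\mathbf r)$ depends on $\kappa_S$ for every c-connected $S\subseteq J$.*

*Proof.* The probability $P_{\mathbf x}(\mathbf r)$ is a product over blocks, and different blocks involve disjoint parameters. With $\mathbf x$ fixed, the factor of $J$ is the polynomial $p_{\mathbf r}(\kappa)=\sum_{J\setminus R}Q[J]$. We prove three facts about it, for arbitrary $\mathbf r$.

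For each summed $h\in J$, fix a child $n(h)\in J$. Iterating $n$ leads to a node of $R$. Call the values in $\mathbf r$, and the value $0$ of each summed node, *designated*. Let $\chi_v$ be $1$ at the designated value of $v$ and $-1/(d_v-1)$ elsewhere.

*(i) $p_{\mathbf r}$ involves every $\kappa_S$ with $S\subseteq J$.* Put $g_v=\chi_v\prod_{h:\,n(h)=v}\chi_h$. Set $\kappa_S=\theta\prod_{v\in S}g_v$, set $\kappa_v=\tau g_v$ for $v\in J\setminus S$, and set all other parameters to zero. The coefficient of $\theta\tau^{|J\setminus S|}$ is $d_J^{-1}\prod_h\big(\sum\chi_h^2\big)>0$.

*(ii) $p_{\mathbf r}$ is irreducible.* For each $v\in J$, the polynomial has total degree one in the parameters $\{\kappa_S:v\in S\}$. In a factorization into two factors, these parameters therefore occur in exactly one factor, the *side* of $v$. Spouses $u,v$ have the same side, because $\kappa_{\{u,v\}}$ occurs by (i).

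Now let $h\to v$ in $J$, with $h$ summed. Follow $n$ from $v$ until $R$ is reached. Keep only the singleton parameters on this path, so that (3) is a product of conditional laws. Let $h$ take its designated value with probability $\eta$. Let $v$ take its designated value with probability $\alpha$ if $h$ does, and $\beta$ otherwise. Let each later node take its designated value exactly when its predecessor does. Then

$$p_{\mathbf r}\propto\eta\alpha+(1-\eta)\beta.$$

This is not a function of $\eta$ times a function of $(\alpha,\beta)$, so $h$ and $v$ have the same side. Since $J$ is a block, all its nodes have the same side, and the other factor is constant.

*(iii) If $\mathbf r$ and $\mathbf r'$ differ on $\mathrm{Pa}(J)$, then $p_{\mathbf r}$ and $p_{\mathbf r'}$ are not proportional.* Their constant terms are equal and nonzero, so it suffices to show that they differ. If the assignments differ at some $v\in J$, take $\kappa_v=\chi_v$ and all other parameters zero. Otherwise they differ at a parent $a\notin J$ of some $v\in J$. Let designated values be copied along $a\to v\to n(v)\to\cdots$, as in (ii). Then $p_{\mathbf r}>0=p_{\mathbf r'}$.

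By (ii) and (iii), the factors of $\Delta_Ap_{\mathbf r}$ are pairwise non-proportional irreducible polynomials, so none cancels. Now (i) finishes the proof. $\square$

**Theorem 2.** *OIDP (Algorithm 1) is sound and complete. It runs in time polynomial in $|V|$, with shared subexpressions in its output.*

*Proof.* The running time follows from Lemma 4, the test for intrinsic sets, and the fact that a chordal graph has at most as many maximal cliques as nodes.

*Soundness.* Let $\mathcal M$ carry the SCM, and let $q'$ be the kernel system of $K$. Since $D$ is ancestral in $\mathcal M_W$, we have $P_{\mathbf x}(\mathbf d)=q'_D$. We claim that $q'_D=\prod_Eg_E$ over the cells, where $g_E>0$ depends only on $\mathbf x$ and the scope of $E$, and $g_E=f_E$ for unmarked $E$.

For c-component cells, take $g_E=q'_E$ and use Proposition 1. It remains to factor $\prod_{v\in B\cap D}q'_v$ for a bucket $B$ that meets $D$ and has no spouse in $D$.

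- If $B$ is clean, the product is $q_B=\prod f_C$.
- If $B$ is exposed, all its cells are marked. Assign each $q'_v$ to a maximal clique containing $\mathrm{Pa}(v)\cap B$.
- Otherwise $B$ is unexposed and meets $X$. As in Proposition 3, $\prod_{v\in B\setminus X}q'_v$ equals $\prod f_C$ times functions of sets $\mathrm{Pa}^*(C)$ with $C\cap X\neq\emptyset$. Set the nodes of $B\setminus(X\cup D)$ to $0$. The factors that involve no node of $B\cap D$ then depend only on $\mathbf x$ and outer parents. Absorb them into a marked cell of $B$. One exists because every piece of $B$ has a neighbor in $X\cap B$.

The sum over $D\setminus R$ now factorizes over the groups, and $\Delta_A$ removes the discarded ones.

*Completeness.* Suppose a group $\Gamma$ has a marked cell $E_0$ and its scope contains $A$. We first show that, for any LEG $\mathcal M$, the cells of $\Gamma$ correspond to a single block.

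Every piece in $D$ meets $T$. It either meets $R$ or contains an outer parent of a later piece in $D$, so backward induction applies. Hence $T$ contains the source of every piece in $D$, and all outer parents in $W$ of those pieces.

For $v\in D$, let $\rho(v)$ be the first node of $T$ reached from $v$ by repeatedly passing to the last parent within the piece. At each step, the other parents in the piece are also parents of the new node. We assign a block $J(E)$ to each cell.

- For a clique cell $E$ with last node $v$, let $J(E)$ be the block of $\rho(v)$. Every node of $E$ is either visited on the way to $\rho(v)$ or is a parent of $\rho(v)$. Hence $E\cap T\subseteq\mathrm{Pa}(\rho(v))$, and $\rho(h)=\rho(v)$ for all $h\in E\setminus T$.
- For a c-component cell $E$, the set $E\cap T$ meets every bucket that $E$ meets. It is therefore a c-component of $T$. Let $J(E)$ be its block.

In both cases, $\mathrm{scope}(E)\cap T\subseteq\mathrm{Pa}(J(E))$.

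Let two distinct cells be linked by $h$. If $h\in T$, then $h$ is summed and belongs to both of their blocks. If $h\notin T$, then $h$ is not an outer parent of either cell. Both cells are then clique cells containing $h$, and both blocks contain $\rho(h)$. Thus all cells of $\Gamma$ have one block $J$, and $A\subseteq\mathrm{Pa}(J)$.

We now choose $\mathcal M$ according to why $E_0$ is marked, using Lemma 4 in the first three cases.

1. If $E_0$ meets an exposed bucket, choose $\mathcal M$ with that bucket inside $X^+_{\mathcal M}$. Then $J$ meets $X^+_{\mathcal M}$.
2. If $E_0$ comes from a clique $C$ containing a treatment $x$, begin the bucket with $x$ and then the rest of $C$. The map $\rho$ sends $E_0$ into itself, so $J$ meets $X^+_{\mathcal M}$.
3. If $E_0$ is a c-component cell that meets a bucket containing a treatment, some $c\in E_0$ has a circle edge to a treatment $x$. Begin that bucket with $x,c$. Then $c$ is the source of its piece, so $c\in J\cap X^+_{\mathcal M}$.
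4. Otherwise $E_0$ is a union of clean buckets that is not compound. Take any LEG. By Lemma 3, $E_0\cap T$ is not intrinsic.

In cases 1–3, let $S$ consist of one node of $J\cap X^+_{\mathcal M}$. In case 4, let $S=E_0\cap T$. By Lemma 5, the estimand depends on $\kappa_S$. Changing $\kappa_S$ changes only the coordinates $\pi_{S'}$ with $S'\supseteq S$, and the estimand involves only those with $S'\subseteq T$. So it depends on some $\pi_{S'}$ with $S\subseteq S'\subseteq T$.

No such $S'$ lies in $\mathcal I^*_{\mathcal M}$. In cases 1–3 it meets $X^+_{\mathcal M}$, and in case 4 it equals $S$. Hence (6) fails, and the estimand is not identifiable. $\square$

### 5.1 Illustrative Example

Extend the PAG in (1) by the edges

$$Y_1\circ\!\!\to Z\leftarrow\!\!\circ\,Y_2,\qquad I\circ\!\!\to X_3\leftarrow\!\!\circ\,H,\qquad X_3\to Z,\qquad H\to Z.$$

The edge $X_3\to Z$ is visible, with witness $I\,{*}\!\!\to X_3$. Let $X=\{X_1,X_2,X_3\}$ and $R=\{Y_1,Y_2,Z\}$, so that $D=R\cup\{H\}$. The cells $\{Y_1\}$ and $\{Y_2\}$ are marked. The cells $\{Y_1,Y_2\}$, $\{H\}$ and $\{Z\}$ are unmarked, and only the last two are linked.

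For $A=\{Y_1\}$ or $A=\{Y_2\}$, a marked cell survives line 2. So neither $P_{\mathbf x}(y_1|y_2,z)$ nor $P_{\mathbf x}(y_2|y_1,z)$ is identifiable. For $A=\{Y_1,Y_2\}$, both marked cells are discarded, and

$$\Delta_AP_{\mathbf x}(y_1,y_2,z)=\Delta_A\Big(P(y_1,y_2)\sum_hP(h)\,P(z|y_1,y_2,x_3,h)\Big).$$

In general, this differs from the observational odds ratio given $z$ and $x_3$, which has $P(h|x_3)$ in place of $P(h)$.

### 5.2 Expressiveness

We close by comparing **OIDP** with the algorithms for marginal and conditional effects.

**Corollary 2.** *The effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ is identifiable if and only if OIDP$(X,\{y\},Y\cup Z)$ succeeds for every $y\in Y$. Hence OIDP subsumes IDP and CIDP.*

*Proof.* The conditional effect determines these odds. Conversely, setting the variables of $Y$ to $0$ one at a time expresses $P_{\mathbf x}(\mathbf y|\mathbf z)/P_{\mathbf x}(\mathbf 0|\mathbf z)$ as a product of them. Normalization then gives the effect. $\square$

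The gain over conditional effects can be exponential.

**Proposition 4.** *For every $k\ge2$, there is a PAG with $k$ binary treatments and $k$ binary outcomes in which no marginal or conditional of $P_{\mathbf x}(\mathbf y)$ is identifiable, but $2^k-k-1$ of its $2^k-1$ log-linear parameters are.*

*Proof.* Let $Y_1,\dots,Y_k$ form a clique, let $X_i$ be adjacent to $Y_i$ alone, and make all edges circle edges. For any nonempty $R$, each $\{Y_i\}$ is a marked cell, so every first-order query fails. For $R=\{Y_1,\dots,Y_k\}$ and $|A|\ge2$, only the unmarked cell $R$ survives. Hence $\Delta_AP_{\mathbf x}(\mathbf y)=\Delta_AP(\mathbf y)$. $\square$

By Theorem 1, these odds ratios determine every identifiable estimand in this PAG, rational or not.

## 6 Conclusion

We have asked what a Markov equivalence class reveals about an interventional distribution when the form of the query is left open. The answer is the signature. It is computed from observational data, it is unchanged by the intervention, and it determines exactly the identifiable rational estimands. It can be large when every conditional effect is unidentifiable. For odds ratios of all orders, and hence for conditional effects, **OIDP** decides identifiability in polynomial time.

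Our results assume finite domains, positivity, and no selection bias. Non-rational estimands, such as quantiles and optimal actions, are covered when the PAG has no bi-directed edge. We leave them open for the remaining PAGs, where the inequality constraints of latent variable models may matter.
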